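# On the efficiency of copula-based conditional quantile estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

The plug-in and weighted quantile regression estimators of a conditional quantile are known to share a limiting distribution. We determine how far this limit is from the best possible one, for Gaussian copulas with unknown margins. With one covariate, the asymptotic efficiency of both estimators always exceeds $1/3$, and this constant is sharp. With two or more covariates, all relevant and not collinear, it is of order $\sigma$ as the residual standard deviation $\sigma$ on the normal scale tends to $0$. If in addition $n^{\gamma-1}\le\sigma\le n^{-\gamma}$ for some $\gamma>0$, even the rate is lost: both estimate the conditional median at rate $n^{-1/2}$, whereas the local minimax rate is $(\sigma/n)^{1/2}$. We find the exact minimax constant, and a rank-based estimator that attains it without knowing the copula parameter.

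*Keywords:* Conditional quantile function, Gaussian copula, semiparametric efficiency, strong dependence, minimax bound

## 1. Introduction

A parametric copula with unspecified margins leads to two estimators of the conditional quantile of $Y$ given $\mathbf X=(X_1,\dots,X_d)$. Noh et al. [10] weight the responses by the fitted copula density. Kraus and Czado [8] and Nasri and Bouezmarni [9] invert the fitted conditional distribution function. Rémillard et al. [11] proved that the two errors have the same limit, and recommended the second, plug-in, estimator. Since two efficient estimators always agree in the limit, it is natural to ask whether efficiency explains this agreement and, if it does not, how much is lost.

Some loss is to be expected. Segers et al. [12] showed that, for a known smooth copula, empirical margins are efficient only under independence. Einmahl and van den Akker [5] constructed a non-smooth copula under which the margins can be estimated faster than $n^{-1/2}$. For a fixed smooth copula, the sieve estimators of Chen et al. [3, 4] are efficient, with a variance defined implicitly by a Riesz representer, and simulations for Markov models in [4] show gains for conditional quantiles. For Gaussian copulas, Klaassen and Wellner [7] and Segers et al. [13] computed the efficiency bound for the copula parameter, and Cai and Zhang [2] bounded the error of the plug-in predictor. To our knowledge, the loss for conditional quantiles has not been quantified, and no optimality result covers dependence that strengthens with the sample size. The latter case matters, because it is the one in which the covariates predict the response well.

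We treat both questions for Gaussian copulas, with $d$ and the covariate value fixed. Section 2 describes the model and expands the errors of the two estimators. In Section 3, we obtain the efficiency bound explicitly. The variance of the two estimators is less than three times the bound when $d=1$, but the ratio is unbounded when $d\ge2$. In Section 4, the residual standard deviation $\sigma$ tends to $0$ with $n$, and there are $d\geq2$ relevant, non-collinear covariates. The two estimators then need $n\sigma^2\to\infty$ for the estimated median to have the right conditional coverage, and no estimator can succeed if $n\sigma$ stays bounded. For $\sigma=n^{-a}$ with any $0<a<1$, we construct an estimator that has the right coverage and is asymptotically minimax, constant included.

## 2. Estimation of conditional quantiles

### 2.1. The Gaussian copula model

We observe $n$ independent copies of $(Y,\mathbf X)$, and write $X_0=Y$. The margins $F_0,\dots,F_d$ are continuous. The variables $Z_j=\Phi^{-1}\circ F_j(X_j)$ form a Gaussian vector $Z$ with nonsingular correlation matrix $R$, where $\Phi$ is the standard normal distribution function and $\phi=\Phi'$. Let $\Sigma$ be the correlation matrix of $\mathbf Z=(Z_1,\dots,Z_d)$. Regressing $Z_0$ on $\mathbf Z$ gives
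$$b^\top Z=Z_0-\beta^\top\mathbf Z=\sigma\varepsilon,\qquad \Omega:=R^{-1}=\sigma^{-2}bb^\top+\mathrm{diag}(0,\Sigma^{-1}),\tag{1}$$
where $b=(1,-\beta)$ and $\varepsilon\sim N(0,1)$ is independent of $\mathbf Z$. Note that $\mathrm E(\varepsilon|Z_0)=\sigma Z_0$.

Fix $\alpha\in(0,1)$ and $\mathbf x$ with $0<F_j(x_j)<1$. Set $\zeta=\Phi^{-1}(\alpha)$, $z_j=\Phi^{-1}\circ F_j(x_j)$, $\mathbf z=(z_1,\dots,z_d)$ and $z_0=\beta^\top\mathbf z+\sigma\zeta$. The conditional quantile is $Q=F_0^{-1}\circ\Phi(z_0)$. We measure the error of an estimator $\hat Q$ by
$$\Delta(\hat Q)=\Phi^{-1}\circ F_0(\hat Q)-z_0 .$$
If $F_0$ has a positive continuous density $f_0$, then $\hat Q-Q$ is to first order $\Delta\,\phi(z_0)/f_0(Q)$. Also, if $\mathcal H(\cdot,\mathbf x)$ is the conditional distribution function of $Y$, the *coverage* of $\hat Q$ is
$$\mathcal H(\hat Q,\mathbf x)=\Phi\{\zeta+\Delta(\hat Q)/\sigma\}.\tag{2}$$

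Strong dependence is described by the following condition on a sequence of models.

**Condition (S).** We have $d\ge2$ and $\sigma\to0$. The matrix $\Sigma$ has a nonsingular limit, $\beta$ has a limit with no zero entry, and $\mathbf z$ converges.

Let $\circ$ denote the entrywise product, and let $c,C$ denote positive constants. Under (S), eventually
$$\max_{j\ne l}|R_{jl}|\le\rho<1,\qquad R^{\circ k}\succeq cI\quad\text{for all }k\ge2.\tag{3}$$
Indeed, if $a$ is in the kernel of the limit of $R^{\circ2}$, then the quadratic form $a_0(\beta^\top\mathbf t)^2+\sum_{j\ge1}a_jt_j^2$ vanishes identically. Its coefficient of $t_1t_2$ gives $a_0=0$, and hence $a=0$. Schur's product theorem extends the bound to $k>2$.

### 2.2. Plug-in and weighted quantile regression estimators

Let $F_{nj}(t)=(n+1)^{-1}\sum_i\mathbb I(X_{ij}\le t)$. We call $\Phi^{-1}\circ F_{nj}$ the *normal score map*, and write $\hat Z_{ij}$ and $\hat z_j$ for its values at $X_{ij}$ and $x_j$. Let $\hat R$ be the sample correlation matrix of the $\hat Z_i$. Hats indicate quantities computed from $\hat R$ and $\hat{\mathbf z}$; in particular $\hat\mu=\hat\beta^\top\hat{\mathbf z}$ and $\hat z_0=\hat\mu+\hat\sigma\zeta$. The plug-in estimator is
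$$Q_{n,sp}=F_{n0}^{-1}\circ\Phi(\hat z_0).$$
The weighted estimator $Q_{n,wqr}$ is the quantile of order $\alpha$ of the $Y_i$, with weights proportional to $\phi\{(\hat Z_{i0}-\hat\mu)/\hat\sigma\}/\phi(\hat Z_{i0})$. It is set to $Q_{n,sp}$ if $\hat\sigma=0$.

Every estimator constructed in this paper selects one of the $Y_i$ using only comparisons within each coordinate. The law of its error $\Delta$ therefore depends on the margins only through $\mathbf z$, and in the proofs we take $X_j=Z_j$.

### 2.3. Expansion of the estimation error

Set $L=\log n$. We write $\xi_n=\tilde O(a_n)$ if $P(|\xi_n|>L^Ca_n)\to0$ for some $C$. The average over a sample of size $n$ is denoted by $\mathbb P_n$.

**Lemma 1.** *Let $u=\Phi^{-1}\circ F_m$ be the normal score map of $m$ standard normal observations, where $n/(2L)\le m\le n$. Set $D=F_m-\Phi$ and $\omega(t)=L/\{m\phi(t)\}$. With probability tending to $1$, whenever $\omega(t)\le L^{-2}$ and $\max\{\omega(t),|t'-t|\}\le\delta\le1/L$,*
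$$|u(t)-t|\le C\omega(t)^{1/2},\qquad |u(t')-u(t)-(t'-t)|\le C\{\delta\omega(t)\}^{1/2}.$$
*Uniformly for $t$ in a compact set, the last difference equals $\{D(t')-D(t)\}/\phi(t)+\tilde O(\delta n^{-1/2})$.*

*Proof.* Apply Bernstein's inequality to the intervals whose endpoints are quantiles of orders $i/n$. With probability tending to $1$, all intervals $J$ then satisfy
$$|\mathbb P_m(J)-P(J)|\le C\{P(J)L/m\}^{1/2}+CL/m.\tag{4}$$
Here $|t|\le(2L)^{1/2}$, so $\phi$ varies by a bounded factor within distance $L^{-1/2}$ of $t$. Hence $|D(t)|\le C\phi(t)\omega(t)^{1/2}$ and $|D(t')-D(t)|\le C\phi(t)\{\delta\omega(t)\}^{1/2}$.

Now $u(t)-t=G\{t,D(t)\}$, where $G(t,y)=\Phi^{-1}\{\Phi(t)+y\}-t$. We have $\partial_yG=1/\phi(t+G)$ and $\partial_tG=\phi(t)/\phi(t+G)-1=O(L^{1/2}|G|)$. The three statements follow from the mean value theorem. □

**Lemma 2.** *Let $g$ be a polynomial on $\mathbb R^{d+1}$, and let $g_l$ be the polynomial such that $g_l'(Z_l)=\mathrm E\{\partial_lg(Z)|Z_l\}$ and $\mathrm Eg_l(Z_l)=0$. Then, uniformly in $R$,*
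$$\mathbb P_ng(\hat Z)=\mathbb P_n\Big\{g(Z)-\sum_lg_l(Z_l)\Big\}+\tilde O(1/n).$$

*Proof.* All the $Z_{il}$ and $\hat Z_{il}$ are $\tilde O(1)$, and only $\tilde O(1)$ observations have $\omega(Z_{il})>L^{-2}$. Lemma 1 therefore gives $\mathbb P_n(\hat Z_l-Z_l)^2=\tilde O(1/n)$. By Taylor's formula,
$$\mathbb P_n\{g(\hat Z)-g(Z)\}=\sum_l\mathbb P_n\{\partial_lg(Z)(\hat Z_l-Z_l)\}+\tilde O(1/n).$$
Given the $l$th column of the data, replacing $\partial_lg$ by $g_l'$ changes the $l$th term by a centered variable with variance $\tilde O(n^{-2})$. By Taylor's formula again, the new term is $\mathbb P_ng_l(\hat Z_l)-\mathbb P_ng_l(Z_l)+\tilde O(1/n)$. Finally, $\mathbb P_ng_l(\hat Z_l)$ is a Riemann sum for $\mathrm Eg_l(Z_l)=0$, with error $\tilde O(1/n)$. □

Let $h_k$, $k\ge0$, be the orthonormal Hermite polynomials, so that $h_k'=k^{1/2}h_{k-1}$. For $k\geq1$, define the vectors
$$\mathbf h_k=\big(h_k(Z_j)\big)_{j=0}^d,\qquad \ell_k=k^{-1/2}\big(b_jh_{k-1}(z_j)\big)_{j=0}^d .$$
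The $\mathbf h_k$ are mutually uncorrelated, with covariance matrices $R^{\circ k}$. Since $\int_{-\infty}^zh_k\phi=-k^{-1/2}h_{k-1}(z)\phi(z)$,
$$-\sum_jb_j\frac{\mathbb I(Z_j\le z_j)-\Phi(z_j)}{\phi(z_j)}=\sum_{k\ge1}\ell_k^\top\mathbf h_k.\tag{5}$$
Set $\psi=\sum_{k\ge3}\ell_k^\top\mathbf h_k$.

**Lemma 3.** *For fixed $R$, and also under (S), both $Q_{n,sp}$ and $Q_{n,wqr}$ satisfy*
$$\Delta=\mathbb P_n\Big\{\psi+\sigma\varepsilon(1+\mathbf z^\top\Sigma^{-1}\mathbf Z)+\tfrac12\sigma\zeta(Z_0^2-1)\Big\}+\zeta(\hat\sigma-\sigma)+o_P(n^{-1/2}).\tag{6}$$
*For fixed $R$, moreover, $\hat\sigma-\sigma=\frac12\sigma\,\mathbb P_n(\varepsilon^2-Z_0^2)+o_P(n^{-1/2})$.*

*Proof.* By Lemma 2, $\hat R_{jl}$ has influence function $Z_jZ_l-R_{jl}(Z_j^2+Z_l^2)/2$. Hence $\hat\beta_j$ has influence function $\sigma\varepsilon(\Sigma^{-1}\mathbf Z)_j+\beta_j(Z_j^2-Z_0^2)/2$, and $\hat\sigma^2$ has influence function $\sigma^2(\varepsilon^2-Z_0^2)$. In particular $\hat z_0-z_0=o_P(1)$. By Lemma 1 and (5),
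$$\Delta(Q_{n,sp})=\mathbb P_n\sum_{k\ge1}\ell_k^\top\mathbf h_k+(\hat\beta-\beta)^\top\mathbf z+\zeta(\hat\sigma-\sigma)+o_P(n^{-1/2}).$$
The terms $k=1,2$ of the series are $\sigma\varepsilon$ and $\sum_jb_jz_j(Z_j^2-1)/2$. Adding the influence function of $\hat\beta^\top\mathbf z$ gives (6).

The weights of $Q_{n,wqr}$ are proportional to the values, at the points $i/(n+1)$, of the density of $\Phi(\hat\mu+\hat\sigma\varepsilon)$. This density is unimodal, with maximum at most $\hat\sigma^{-1}\exp(\hat{\mathbf z}^\top\hat\Sigma^{-1}\hat{\mathbf z}/2)$. Its Riemann sums therefore have error $O_P\{1/(n\hat\sigma)\}$. If $\hat\sigma\ge n^{-3/4}$, it follows that the normal score of $Q_{n,wqr}$ is $\hat z_0+O_P(1/n)$. If $\hat\sigma<n^{-3/4}$, the scores farther than $n^{-2/3}$ from $\hat\mu$ carry a vanishing share of the weight, so that score is $\hat z_0+O_P(n^{-2/3})$. In both cases the two errors differ by $o_P(n^{-1/2})$. □

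## 3. Efficiency for a fixed copula

### 3.1. The efficiency bound

Define
$$\mathcal I_k=\frac1k\Big\{\Omega\circ R^{\circ(k-1)}+(k-1)I\Big\},\qquad V_p=\sigma^2\big(1+\mathbf z^\top\Sigma^{-1}\mathbf z+\zeta^2/2\big),$$
$$V=V_p+\sum_{k\ge3}\ell_k^\top R^{\circ k}\ell_k,\qquad V^*=V_p+\sum_{k\ge3}\ell_k^\top\mathcal I_k^{-1}\ell_k .$$
For a fixed $K\ge3$, consider the corrected estimator
$$Q_{n,K}=F_{n0}^{-1}\circ\Phi\Big(\hat z_0+\sum_{k=3}^K\hat\ell_k^\top\hat{\mathcal I}_k^{-1}\mathbf T_k\Big),\qquad T_{kj}=k^{-1/2}\,\mathbb P_n\big[\{(\hat\Omega\hat Z)_j-\hat Z_j\}h_{k-1}(\hat Z_j)\big].$$

**Theorem 1.** *Let $R$ be fixed, and let the margins have positive continuous densities. For $Q_{n,sp}$ and $Q_{n,wqr}$, $n^{1/2}\Delta\rightsquigarrow N(0,V)$. When $R$ and the margins are unknown, the limit law of $n^{1/2}\Delta$ for any regular estimator is a convolution of $N(0,V^*)$ with another law. The estimator $Q_{n,K}$ is regular and asymptotically normal, and its asymptotic variance decreases to $V^*$ as $K\to\infty$.*

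*Proof.* By Lemma 3, the influence function of the first two estimators is $\psi_p+\psi$, where
$$\psi_p=\sigma\varepsilon(1+\mathbf z^\top\Sigma^{-1}\mathbf Z)+\sigma\zeta(\varepsilon^2-1)/2.$$
This is the influence function of the maximum likelihood estimator in the multivariate normal model. It has variance $V_p$ and is orthogonal to $\psi$, which proves the first claim.

Perturbing each map $\Phi^{-1}\circ F_j$ in the direction $-a_j$ produces the score
$$S_a=\sum_j\{(\Omega Z)_ja_j(Z_j)-a_j'(Z_j)\},$$
and moves $Q$ at rate $\sum_jb_ja_j(z_j)$. Gaussian integration by parts gives
$$\mathrm E(S_ag)=\sum_j\mathrm E(a_j\partial_jg),\qquad \mathrm E(S_aS_{\tilde a})=\mathrm E(a^\top\Omega\tilde a)+\sum_j\mathrm E(a_j'\tilde a_j').\tag{7}$$
Let $S_{kj}$ be the score for $a_j=k^{-1/2}h_{k-1}$ and $a_l=0$, $l\ne j$, and let $\mathbf S_k=(S_{kj})_{j=0}^d$. This score perturbs the $j$th marginal density in the direction $h_k$, and it moves $Q$ at rate $\ell_{kj}$. By (7),
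$$\mathrm E(\mathbf S_k\mathbf S_i^\top)=\mathbb I(k=i)\,\mathcal I_k,\qquad \mathrm E(\mathbf S_k\mathbf h_i^\top)=\mathbb I(k=i)\,I,\tag{8}$$
and for $k\ge3$, $\mathbf S_k$ is orthogonal to all polynomials of degree at most $2$.

By Segers et al. [13, Lemma 2.4 and Proposition 2.6], the tangent space is the sum of the span of the scores for $R$ and the range of a bounded operator, which maps marginal directions to their scores. As the $h_k$ are complete, this range is the closed span of the $S_{kj}$. The scores for $R$, together with $\mathbf S_1$ and $\mathbf S_2$, span the tangent space of the normal model. The efficient influence function is therefore
$$\psi^*=\psi_p+\sum_{k\ge3}\ell_k^\top\mathcal I_k^{-1}\mathbf S_k.$$
Its variance is $V^*$, and the convolution theorem [16, Theorem 25.20] gives the second claim.

Finally, apply Lemma 2 to $g=S_{kj}-h_k(Z_j)=k^{-1/2}\{(\Omega Z)_j-Z_j\}h_{k-1}(Z_j)$. By (7), the $i$th Hermite coefficient of $g_l$ is $\mathrm E(gS_{il})$. Thus (8) gives
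$$\mathbf T_k=\mathbb P_n(\mathbf S_k-\mathcal I_k\mathbf h_k)+o_P(n^{-1/2}).$$
Estimating $\Omega$ has no effect here, because $\mathrm E\{Z_lh_{k-1}(Z_j)\}=0$ for $k\ge3$. Hence $Q_{n,K}$ has influence function $\psi^*+\sum_{k>K}\ell_k^\top(\mathbf h_k-\mathcal I_k^{-1}\mathbf S_k)$. By (8), the terms of this series are orthogonal to each other and to the tangent space. The last claim follows. □

**Remark 1.** By (8), $R^{\circ k}-\mathcal I_k^{-1}$ is the covariance matrix of $\mathbf h_k-\mathcal I_k^{-1}\mathbf S_k$, so it is positive semidefinite. For $k=2$ this is an inequality of Styan [14]. The matrix $2\mathcal I_2$ also appears in [13].

### 3.2. Relative efficiency

Under (S), let
$$\kappa=\lim\sum_{j=0}^d\frac{|b_j|}{2\phi(z_j)},\qquad V_0=\lim\mathrm{Var}(\psi).$$
The second limit exists by (5), and it is positive by (3).

**Theorem 2.**

*(a) If $\beta\ne0$, then $V^*<V$ for every $\alpha$ and $\mathbf x$.*

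*(b) If $d=1$, then $V^*/V>1/3$. For every $x_1$, the infimum of $V^*/V$ over $R$ and $\alpha$ equals $1/3$.*

*(c) Under (S), $V\to V_0$ and $V^*\sim\kappa\sigma$. Thus $V^*/V\sim\kappa\sigma/V_0\to0$.*

*Proof.* (a) Up to a geometrically small error, $R^{\circ k}-\mathcal I_k^{-1}$ is the diagonal matrix with entries $(\Omega_{jj}-1)/(\Omega_{jj}+k-1)$. By (1), $\Omega_{jj}>1$ whenever $b_j\neq0$. Hence $\ell_k^\top(R^{\circ k}-\mathcal I_k^{-1})\ell_k>0$ for all large $k$ with $\ell_k\ne0$. There are infinitely many such $k$, since consecutive Hermite polynomials have no common zero. The other terms of $V-V^*$ are nonnegative by Remark 1.

(b) Write $\rho=R_{01}$. Both $\mathcal I_k$ and $R^{\circ k}$ have eigenvectors $(1,\pm1)$. The eigenvalues of their product are
$$\frac1k\Big\{\frac{1-\rho^{2k}}{1-\rho^2}+(k-1)(1\pm\rho^k)\Big\}\le\frac{3k-2}k<3.$$
Hence $V<3V^*$.

For sharpness, fix $y\ne z_1$ and let $\rho\uparrow1$, choosing $\alpha$ so that $z_0=y$. Set $q_k=\{h_{k-1}(y)-h_{k-1}(z_1)\}^2/k$. Then $V_p\to q_2$, and the eigenvalues of $\mathcal I_k$ on $(1,1)$ and $(1,-1)$ tend to $(3k-2)/(2k)$ and $\infty$. By dominated convergence,
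$$V\to\sum_{k\ge2}q_k,\qquad V^*\to q_2+\sum_{k\ge3}\frac k{3k-2}\,q_k .$$
Now let $y\to z_1$. Each $q_k$ is $O\{(y-z_1)^2\}$, while by (5)
$$\sum_kq_k=\mathrm{Var}\Big\{\frac{\mathbb I(Z_1\le y)}{\phi(y)}-\frac{\mathbb I(Z_1\le z_1)}{\phi(z_1)}\Big\}\sim\frac{|y-z_1|}{\phi(z_1)}.$$
The ratio of the two limits therefore tends to $\lim_kk/(3k-2)=1/3$.

(c) We have $V_p=O(\sigma^2)$, so $V\to V_0$. By (1),
$$k\mathcal I_k=\sigma^{-2}\mathrm{diag}(b)\,R^{\circ(k-1)}\,\mathrm{diag}(b)+(k-1)I+M_k,\qquad 0\preceq M_k\preceq CI.$$
By (3), each term of $V^*$ is thus $O(\sigma^2)$. Moreover, uniformly in $\sigma$, $k\mathcal I_k$ lies between $1-o(1)$ and $1+o(1)$ times $\mathrm{diag}(b_j^2/\sigma^2+k-1)$ as $k\to\infty$. Mehler's formula gives, as $\Lambda\to\infty$ and locally uniformly in $z$,
$$\sum_{k\ge0}\frac{h_k(z)^2}{\Lambda+k}=\int_0^\infty e^{-\Lambda s}\,\frac{\exp\{z^2/(1+e^s)\}}{(1-e^{-2s})^{1/2}}\,ds\sim\frac1{2\phi(z)\Lambda^{1/2}}.$$
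Take $\Lambda=b_j^2/\sigma^2$ and $z=z_j$, multiply by $b_j^2$, and sum over $j$. □

**Remark 2.** With one covariate and small $\sigma$, $Z_0$ is close to $\pm Z_1$, and the errors of the two empirical margins in (5) nearly cancel. With more covariates they cannot cancel, by (3). Yet the data then lie close to a surface that carries a great deal of information about the margins. The two estimators do not use this information.

## 4. Asymptotic behavior under strong dependence

Theorem 2(c) lets $n\to\infty$ first and $\sigma\to0$ second. We now let $R$ depend on $n$, and set $\nu=(\sigma/n)^{1/2}$.

### 4.1. Convergence of the two copula-based estimators

**Theorem 3.** *Under (S), both $Q_{n,sp}$ and $Q_{n,wqr}$ satisfy*
$$n^{1/2}\{\Delta-\zeta(\hat\sigma-\sigma)\}\rightsquigarrow N(0,V_0).$$
*In particular, the coverage of the estimated median converges in probability to $1/2$ if and only if $n\sigma^2\to\infty$. For any $\alpha$, the coverages at levels $\alpha$ and $1-\alpha$ cannot both converge to their nominal values unless $n\sigma^2\to\infty$.*

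*Proof.* In (6), the centered terms with a factor $\sigma$ are negligible. By (5), $\psi$ has bounded fourth moment, so the central limit theorem applies. Replacing $\alpha$ by $1-\alpha$ changes the sign of $\zeta$, and changes $\psi$ by $o(1)$ in $L^2$. The average of the two errors is therefore $\mathbb P_n\psi+o_P(n^{-1/2})$. The statements on coverage follow from (2). □

### 4.2. A lower bound

Fix $\mathbf x$, and let $\mathcal F_n$ be the set of margins satisfying $\sup_t|\Phi^{-1}\circ F_j(t)-t|\le\sigma$ for all $j$. The constant $\kappa$ is evaluated at $\mathbf z=\mathbf x$.

**Theorem 4.** *Assume (S). Let $\hat Q_n$ be any sequence of estimators, which may use the true $R$.*

*(a) If $n\sigma\to\infty$, then for every bounded, continuous, even loss $\mathcal L\geq0$ that is nondecreasing on $[0,\infty)$,*
$$\liminf_{n\to\infty}\ \sup_{\mathcal F_n}\mathrm E\,\mathcal L\{\Delta(\hat Q_n)/\nu\}\ge\mathrm E\,\mathcal L(\kappa^{1/2}\varepsilon).$$

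*(b) If $n\sigma$ is bounded, the coverage of $\hat Q_n$ does not converge in probability to $\alpha$ uniformly over $\mathcal F_n$.*

*Proof.* Here $z_0,\dots,z_d$ refer to standard normal margins.

(a) Let $\chi$ be smooth with compact support and $\chi(0)=1$. For $\theta\in\mathbb R$, take $\Phi^{-1}\circ F_j(t)=t-\theta a_j(t)$, where
$$a_j(t)=\frac{\nu\,\mathrm{sgn}(b_j)}{2\phi(z_j)}\,\chi\{|b_j|(t-z_j)/\sigma\}.$$
With $r=\nu/\sigma=(n\sigma)^{-1/2}\to0$, we have $a_j'=O(r)$, and these margins eventually belong to $\mathcal F_n$. The log-likelihood ratio of one observation is
$$\theta a^\top\Omega Z-\tfrac12\theta^2a^\top\Omega a+\sum_j\log(1-\theta a_j')=\theta S_a-\tfrac12\theta^2\Big(a^\top\Omega a+\sum_ja_j'^2\Big)+O(r^3).$$
It vanishes outside a set of probability $O(\sigma)$, and $n\mathrm ES_a^4=O(r^2)$. By (3), the pairs $(Z_j,Z_l)$ have bounded densities, so products $a_ja_l$ with $j\neq l$ contribute $O(\sigma)$ to $n\mathrm ES_a^2$. Thus (1) and (7) give
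$$n\mathrm ES_a^2\to J=\frac\kappa2\int(\chi^2+\chi'^2).$$
By Lyapunov's theorem and Chebyshev's inequality, the model is locally asymptotically normal with information $J$.

The conditional quantile is $Q_\theta=z_0+\theta\kappa\nu+o(\nu)$, and $\Delta(\hat Q_n)=(\hat Q_n-Q_\theta)\{1+O(r)\}$. The local asymptotic minimax theorem [17, Theorem 3.11.5] gives the asserted bound with $\kappa^2/J$ in place of $\kappa$. Letting $\chi(t)$ approach $e^{-|t|}$ makes $J$ tend to $\kappa$.

(b) Take $\chi$ supported in $[-2,2]$, with $\chi(0)=1$, $0\le\chi\le1$ and $|\chi'|<1$. Compare normal margins with those in which only $F_0$ is changed, to $\Phi^{-1}\circ F_0(t)=t-\sigma\chi\{(t-z_0)/\sigma\}$. The two laws of the sample agree on the event that no response is within $2\sigma$ of $z_0$. The probability of this event is bounded away from $0$. If $|\hat Q_n-z_0|\le\sigma/4$, then $|\Delta|\ge\sigma/2$ under the second law. So $\Delta/\sigma$ cannot tend to $0$ under both, and (2) applies. □

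### 4.3. An estimator attaining the bound

The estimator first corrects the normal scores by an additive least squares fit, in the spirit of Breiman and Friedman [1]. It then re-estimates each margin locally. Refining a pilot fit one component at a time is an idea from additive regression; see Horowitz and Mammen [6].

**Algorithm 1.** Split the sample into $\mathcal S_1$ and $\mathcal S_2$, each of size $m=\lfloor n/L\rfloor$, and $\mathcal S_3$, of size $N=n-2m$.

1. From $\mathcal S_1$, compute the normal score maps $u_j$ and the estimator $\tilde b$ of $b$, as in Section 2.2. From $\mathcal S_3$, compute the normal score maps $v_j$.

2. Given $\eta>0$, let $\tau$ be the largest multiple of $\eta$ with $m\eta\phi(\tau)\ge L^3$. For integers $k$ with $-\tau<k\eta\le\tau$, define
$$J_{jk}=\{t:(k-1)\eta<u_j(t)\le k\eta\},\qquad\pi_k=\int_{(k-1)\eta}^{k\eta}t\phi(t)\,dt.$$
Let $\mathcal J_j$ be the union of the *cells* $J_{jk}$, and let $W=\prod_j\mathbb I(X_j\in\mathcal J_j)$. Call a family of step functions $s_j=\sum_ks_{jk}\mathbb I_{J_{jk}}$ *admissible* if $\sum_ks_{0k}\pi_k=0$. Over admissible families, minimize
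$$\frac1m\sum_{i\in\mathcal S_2}W_i\Big\{\sum_jg_j(X_{ij})\Big\}^2,\qquad g_j=\tilde b_ju_j+s_j .$$
Denote the minimum by $\tilde\sigma^2$.

3. Run Step 2 with $\eta_0=e^{\sqrt L}/n$. Run it again with $\eta$ equal to the largest integer power of $2$ not exceeding the resulting $\tilde\sigma$. Keep $g_j$, $W$ and $\tilde\sigma$ from the second run.

4. For $i\in\mathcal S_3$, set
$$w_{ij}(t)=W_i\exp\{-|\tilde b_j|\,|v_j(X_{ij})-v_j(t)|/\tilde\sigma\},\qquad y_{ij}=\{\tilde b_j-\tilde\sigma^2\mathbb I(j=0)\}v_j(X_{ij})+\sum_{l\ne j}g_l(X_{il}),$$
and define $\check g_j(t)=\tilde b_jv_j(t)-\sum_iw_{ij}(t)y_{ij}\big/\sum_iw_{ij}(t)$.

5. Let $Q_n^*$ be the smallest $Y_i$, $i\in\mathcal S_3$, such that
$$\Big|v_0(Y_i)+\sum_{j\ge1}\tilde b_jv_j(x_j)\Big|\le1\quad\text{and}\quad\check g_0(Y_i)+\sum_{j\ge1}\check g_j(x_j)\ge\tilde\sigma\zeta .$$

If some step is undefined, return $Q_{n,sp}$. The constraint in Step 2 fixes the scale, and prevents the fit from shrinking to zero.

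**Theorem 5.** *Assume (S), and that $n^{\gamma-1}\le\sigma\le n^{-\gamma}$ for some $\gamma>0$. Then, for any sequence of continuous margins,*
$$(n/\sigma)^{1/2}\Delta(Q_n^*)\rightsquigarrow N(0,\kappa).$$
*Consequently $Q_n^*$ attains the bound of Theorem 4(a), and its coverage is $\alpha+O_P\{(n\sigma)^{-1/2}\}$.*

#### 4.3.1. The least squares step

Below, $\|\cdot\|$ is the $L^2$ norm under the law of $Z$, and expectations hold previously fitted functions fixed.

**Lemma 4.** *Under the assumptions of Theorem 5, run Step 2 with a deterministic $\eta\in[\eta_0,2\sigma]$, and set $r=(n\eta)^{-1/2}$.*

*(a) $\tilde\sigma/\sigma=1+\tilde O(n^{-1/2}+\sigma r+r^2)$ and $P(W=0)=\tilde O(r^2)$.*

*(b) If $\eta\ge\sigma/4$, there are $\lambda=1+\tilde O(n^{-1/2})$, constants $\theta_j$ with sum zero and functions $e_j$, all determined by $\mathcal S_1$ and $\mathcal S_2$, such that*
$$g_j(t)=\lambda b_jt+\theta_j+e_j(t)\ \text{ on }\mathcal J_j,\qquad\|e_j\|=\tilde O(\nu).$$
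*Moreover, for $l\ne j$, $\mathrm E\{e_l(Z_l)|Z_j=t\}=o_P(\nu)$ uniformly on compact sets.*

*Proof.* We condition on $\mathcal S_1$ and work on the event of Lemma 1. By Lemma 2, $\tilde b-b=\tilde O(n^{-1/2})$. Note that $r$ tends to $0$ faster than any power of $1/L$. For a family $s$, write $\bar s=\sum_js_j(Z_j)$ and $|s|^2=\sum_j\|s_j\|^2$.

*The cells.* We have $\tau\to\infty$, $\tau\le(2L)^{1/2}$, and $\omega\le C\eta/L^2$ on $[-\tau,\tau]$. By Lemma 1, $J_{jk}$ is an interval within distance $\eta+O(\omega^{1/2})$ of $k\eta$, of length $\eta+O\{(\eta\omega)^{1/2}\}$, where $\omega=\omega(k\eta)$. Thus there are $\tilde O(1/\eta)$ cells, each of probability of order $\eta\phi(k\eta)\ge L^3/m$, and $P(W=0)=\tilde O(r^2)$. Truncating $\varepsilon$ at $2L^{1/2}$ gives
$$\mathrm E\{(1-W)(1+\varepsilon^2)\}=\tilde O(r^2).\tag{9}$$
The same description of the cells shows that $\mathrm E\{Z_0\mathbb I(Z_0\in J_{0k})\}-\pi_k=\tilde O[\{P(J_{0k})/n\}^{1/2}]$. By the Cauchy–Schwarz inequality, every step function $s_0$ satisfies
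$$\Big|\mathrm E(Z_0s_0)-\sum_ks_{0k}\pi_k\Big|=\tilde O(r)\|s_0\|.\tag{10}$$

*Coercivity.* Adding constants with sum zero to the $s_j$ on $\mathcal J_j$ changes neither $W\bar s$ nor admissibility, since $\sum_k\pi_k=0$. Call an admissible $s$ *normalized* if $\mathrm Es_j=0$ for $j\ge1$. If $\mathbf c_k$ is the vector of $k$th Hermite coefficients of such an $s$, then
$$\|\bar s\|^2=c_{00}^2+\sum_{k\ge1}\mathbf c_k^\top R^{\circ k}\mathbf c_k\ge c|s|^2.$$
For $k\ge2$ this uses (3). For $k=1$ it uses the nonsingularity of the limit of $\Sigma$, and $c_{10}=o(|s|)$, which follows from (10). By (3) again, $P(W=0|Z_j=t)\to0$ uniformly on $\mathcal J_j$. Hence $\mathrm E(W\bar s^2)\ge c|s|^2$. Also $\bar s^2\le CmL^{-3}|s|^2$ everywhere.

We now use the matrix Chernoff bound [15, Theorem 1.1]: if independent positive semidefinite $p\times p$ matrices have norms at most $M$ and expectations summing to $I$, their sum dominates $I/2$ with probability at least $1-pe^{-1/(8M)}$. Here $M=O(L^{-3})$ and $p\le n$. So, with probability tending to $1$,
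$$\mathbb P_m(W\bar s^2)\ge c|s|^2\quad\text{for all normalized }s.\tag{11}$$
Finally, if $\mathrm E(Wf^2|Z_j\in J_{jk})\le M^2$ for all cells, expanding $s$ in normalized cell indicators and taking second moments gives
$$\sup_{|s|\le1}|(\mathbb P_m-\mathrm E)(Wf\bar s)|=\tilde O(Mr).\tag{12}$$

*The error of the fit.* Choose $t_{jk}\in J_{jk}$, and set
$$s^*_{jk}=\lambda b_jt_{jk}-\tilde b_ju_j(t_{jk}),\qquad\lambda=\sum_ku_0(t_{0k})\pi_k\Big/\sum_kt_{0k}\pi_k .$$
Then $s^*$ is admissible, and $\lambda=1+\tilde O(n^{-1/2})$ by Lemma 1. Let $a_j(t)=\tilde b_ju_j(t)+s_j^*(t)-\lambda b_jt$ on $\mathcal J_j$, and $a_j=0$ elsewhere. Lemma 1 gives $|a_j|\le C(\eta\omega)^{1/2}+\tilde O(\eta n^{-1/2})$. Hence $\sup|a_j|=O(\sigma)$ and $\|a_j\|=\tilde O(\sigma r)$.

Up to constants with sum zero, write the minimizer as $s^*+s^\circ$, with $s^\circ$ normalized. Put $f=\lambda\sigma\varepsilon+\bar a$. The normal equations are
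$$\mathbb P_m\{W(f+\bar s^\circ)\bar s\}=0\quad\text{for all admissible }s.\tag{13}$$
We have $\mathrm E(\varepsilon\bar s)=\sigma\mathrm E(Z_0s_0)$. So (9) and (10) give $|\mathrm E(Wf\bar s)|=\tilde O(\sigma r)|s|$. By (12) with $M=\tilde O(\sigma)$, the same bound holds for $\mathbb P_m(Wf\bar s)$. Taking $s=s^\circ$ in (13) and using (11), we get
$$|s^\circ|=\tilde O(\sigma r),\qquad\mathbb P_m\{W(\bar s^\circ)^2\}=\tilde O(\sigma^2r^2).$$
Next, $\tilde\sigma^2=\mathbb P_m(Wf^2)-\mathbb P_m\{W(\bar s^\circ)^2\}$, and $\mathbb P_m(Wf^2)=\mathrm E(Wf^2)+\tilde O(\sigma^2n^{-1/2})$. Also $|\mathrm E(W\varepsilon\bar a)|\le\sigma\|a_0\|+\tilde O(r)\|\bar a\|$. Together with (9), this proves (a).

*Low-order coefficients.* Now suppose $\eta\ge\sigma/4$, so that $\sigma r\asymp\nu$ and $r=O(n^{-\gamma/2})$. Put $e_j=a_j+s_j^\circ$, and let $\mathbf c_k$ now denote the Hermite coefficients of $e$. Then $\|e_j\|=\tilde O(\nu)$.

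Let $k\le L^{1/2}$. Since $|h_k(t)|\le(|t|+k^{1/2})^k$, both $h_k$ and $h_k'$ are at most $n^{o(1)}$ on $\mathcal J_j$, and $\mathrm Eh_k^4\le n^{o(1)}$. For $(j,k)\ne(0,1)$, there is an admissible $s$ whose only nonzero component $s_j$ is within $n^{o(1)}(\eta+r)$ of $h_k$ on $\mathcal J_j$. For $j\ge1$, discretize $h_k$. For $j=0$, discretize it and subtract a multiple of the discretized $h_1$; this multiple is at most $n^{o(1)}(\eta+r)$, by (10) and $\mathrm E(h_1h_k)=0$.

For this $s$, (13) gives
$$\mathrm E(W\bar e\bar s)=-(\mathbb P_m-\mathrm E)(Wf\bar s)-(\mathbb P_m-\mathrm E)(W\bar s^\circ\bar s)-\lambda\sigma\mathrm E(W\varepsilon\bar s).$$
Up to factors $n^{o(1)}$, and simultaneously for all these $(j,k)$, the three terms are bounded by $\sigma n^{-1/2}$, $r\nu$ and $\sigma(\sigma r+r^2)$. These bounds come from Chebyshev's inequality, from (12), and from (9)–(10), respectively. In addition, $\|W\bar s-h_k(Z_j)\|\le n^{o(1)}(\eta+r^{1/2})$. Therefore, with probability tending to $1$,
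$$|(R^{\circ k}\mathbf c_k)_j|=|\mathrm E\{\bar e\,h_k(Z_j)\}|\le\nu n^{-\gamma/5},\qquad k\le L^{1/2},\ (j,k)\ne(0,1).$$

By (3), $|\mathbf c_k|\le C\nu n^{-\gamma/5}$ for $2\le k\le L^{1/2}$. The same bound holds for $\sum_jc_{0j}$. It also holds for $\mathbf c_1-c_{10}b$, since this vector has first entry $0$ and $(Rb)_j=0$ for $j\ge1$. Absorb $c_{10}=\tilde O(\nu)$ into $\lambda$, and absorb constants with sum zero into the $\theta_j$. Then $|\mathbf c_k|\le C\nu n^{-\gamma/5}$ for all $k\le L^{1/2}$, and still $\|e_j\|=\tilde O(\nu)$. The $h_k$ are uniformly bounded on compact sets, so
$$\mathrm E\{e_l(Z_l)|Z_j=t\}=\sum_kR_{jl}^kc_{kl}h_k(t)=O(\nu n^{-\gamma/5})+\rho^{\sqrt L}\tilde O(\nu)=o_P(\nu).\qquad\square$$

#### 4.3.2. Proof of Theorem 5

By Lemma 4(a), the first run gives $\tilde\sigma/\sigma\to1$ in probability. With probability tending to $1$, the second value of $\eta$ is thus one of at most four deterministic numbers in $[\sigma/4,2\sigma]$, and Lemma 4 applies to each of them. From now on, set $r=(n\sigma)^{-1/2}$ and $\delta=\sigma r^{1/2}$. Then $\nu=\sigma r$ and $\tilde\sigma-\lambda\sigma=o_P(\nu)$. We condition on $\mathcal S_1$ and $\mathcal S_2$, and restrict $t$ to a compact set containing the intervals $[z_j-2,z_j+2]$.

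*Decomposition.* Put $p_j(t)=\tilde b_jv_j(t)-\lambda b_jt$ and
$$\xi_{ij}=\lambda\sigma\varepsilon_i-\tilde\sigma^2v_0(Z_{i0})\mathbb I(j=0)+\sum_{l\ne j}e_l(Z_{il}).$$
When $W_i=1$, we have $y_{ij}=p_j(Z_{ij})-\theta_j+\xi_{ij}$. Hence
$$\mathcal E_j(t):=\check g_j(t)-\lambda b_jt-\theta_j=\{A_j(t)-B_j(t)\}/M_j(t),$$
where $M_j(t)$, $A_j(t)$ and $B_j(t)$ are $(N\sigma)^{-1}$ times the sums over $\mathcal S_3$ of
$$w_{ij}(t),\qquad w_{ij}(t)\{p_j(t)-p_j(Z_{ij})\},\qquad w_{ij}(t)\xi_{ij}.$$
By Lemma 1, observations with $|Z_{ij}-t|>\sigma L^2$ have weights at most $e^{-cL^2}$, and can be ignored. For the others, uniformly in $t$,
$$w_{ij}(t)=W_ie^{-|b_j||Z_{ij}-t|/\sigma}\{1+\tilde O(r)\},\qquad p_j(t)-p_j(Z_{ij})=\tilde O(\nu).\tag{14}$$

On compact sets of values of $Z_j$, the conditional density of $Z_l$, $l\neq j$, is at most $C\phi$, by (3). So (9) and the bound on $\|e_l\|$ also hold conditionally on $Z_j$. By Bernstein's inequality, every interval of length $\sigma$ in the compact set contains only $\tilde O(1)$ values $Z_{ij}$ with $W_i=0$. With (4) and (14), this gives, uniformly in $t$,
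$$M_j(t)=2\phi(t)/|b_j|+o_P(1),\qquad A_j(t)=\tilde O(\nu).\tag{15}$$

Given also the $j$th column of $\mathcal S_3$, the variables $W_i\xi_{ij}$ are independent. Uniformly for $Z_{ij}$ in a compact set,
$$\mathrm E(W_i\xi_{ij}\mid\text{column }j)=o_P(\nu),\qquad\mathrm E\{(W_i\xi_{ij}-\sigma\varepsilon_i)^2\mid\text{column }j\}=o_P(\sigma^2).\tag{16}$$
For the first bound, the $e_l$ are handled by Lemma 4(b), and removing $W_i$ costs $\tilde O(r\nu)$. For $j=0$, there remains $\lambda\sigma^2Z_{i0}-\tilde\sigma^2v_0(Z_{i0})=\tilde O(\sigma^2r)$. The second bound is immediate from (9) and Lemma 4.

*The limit at $z_j$.* Let $\chi_j(t)=e^{-|b_j||t-z_j|/\sigma}$. A conditional variance calculation, using (14) and (16), gives
$$B_j(z_j)=\mathbb P_N\big[\chi_j(Z_j)\{\varepsilon-\mathrm E(\varepsilon|Z_j)\}\big]+o_P(\nu).$$
Let $D_j=\Phi\circ v_j-\Phi$. The last part of Lemma 1 and (14) give
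$$A_j(z_j)=\frac{b_j}{\sigma\phi(z_j)}\,\mathbb P_N\big[\chi_j(Z_j)\{D_j(z_j)-D_j(Z_j)\}\big]+o_P(\nu).$$
Partition $[z_j-\sigma L^2,z_j+\sigma L^2]$ into intervals of length about $\delta$. By (4), the function in brackets oscillates by $\tilde O(\nu r^{1/4})$ on each interval. The empirical mass of each interval is $\phi(z_j)$ times its length, up to a factor $1+\tilde O(\sigma+r^{3/4})$. We may therefore replace $\mathbb P_N$ by $\phi(z_j)\,dt$. Since
$$\int\chi_j(t)\{\mathbb I(y\le z_j)-\mathbb I(y\le t)\}\,dt=-\frac\sigma{|b_j|}\,\mathrm{sgn}(y-z_j)\chi_j(y)\qquad(y\neq z_j),$$
we obtain
$$-\sum_j\mathcal E_j(z_j)=\sum_j\frac{|b_j|}{2\phi(z_j)}(\mathbb P_N-\mathrm E)\Big[\chi_j(Z_j)\big\{\varepsilon-\mathrm E(\varepsilon|Z_j)+\mathrm{sgn}\big(b_j(Z_j-z_j)\big)\big\}\Big]+o_P(\nu).$$
The variance of the $j$th bracket is asymptotic to $2\sigma\phi(z_j)/|b_j|$, and its fourth moment is $O(\sigma)$. By (3), covariances between brackets are $O(\sigma^2)$. As $N\sim n$ and $n\sigma\to\infty$, Lyapunov's theorem yields
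$$-\nu^{-1}\sum_j\mathcal E_j(z_j)\rightsquigarrow N(0,\kappa).\tag{17}$$

*Inversion.* Write $B_0(t)=\mathcal B\{v_0(t)\}$, where
$$\mathcal B(y)=\frac1{N\sigma}\sum_ie^{-|v_0(Z_{i0})-y|/\tilde\sigma}W_i\xi_{i0}.$$
This function is Lipschitz. By (16), on an event of probability tending to $1$, the conditional second moment of $\mathcal B'(y)$ given column $0$ is at most $Cr^2$, for $y$ in a compact set. The oscillation of $\mathcal B$ over an interval of length $2^i\delta$ centered at $v_0(z_0)$ thus has conditional mean at most $Cr2^i\delta$. Applying Markov's inequality to the $O(L)$ relevant values of $i$, and using Lemma 1, we get
$$B_0(t)-B_0(z_0)=\tilde O\{r(\delta+|t-z_0|)\}\quad\text{uniformly in }t.$$
With (15), this shows that $\mathcal E_0(t)=\tilde O(r^{1/2})|t-z_0|$ for $|t-z_0|\ge\delta$. For $|t-z_0|\le\delta$, the weights differ from those at $z_0$ by factors $1+O(r^{1/2})$, and $p_0(t)-p_0(z_0)=\tilde O(\nu r^{1/4})$. Hence $\mathcal E_0(t)-\mathcal E_0(z_0)=o_P(\nu)$ uniformly on that interval.

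The function whose sign is tested in Step 5 is
$$\check g_0(t)+\sum_{j\ge1}\check g_j(z_j)-\tilde\sigma\zeta=\lambda(t-z_0)+(\lambda\sigma-\tilde\sigma)\zeta+\mathcal E_0(t)+\sum_{j\ge1}\mathcal E_j(z_j).$$
With probability tending to $1$, it has the sign of $t-z_0$ for $|t-z_0|\ge\delta$. For $|t-z_0|\le\delta$, it equals $t-z_0+\sum_j\mathcal E_j(z_j)+o_P(\nu)$. The window in Step 5 is $[z_0-1,z_0+1]$ up to $o_P(1)$, and the gaps between responses in it are $\tilde O(1/n)=o_P(\nu)$. Therefore $\Delta(Q_n^*)=-\sum_j\mathcal E_j(z_j)+o_P(\nu)$, and (17) gives the limit.

The limit holds along every sequence of margins in $\mathcal F_n$, so the bound of Theorem 4(a) is attained. The statement on coverage follows from (2). □

## 5. Conclusion

In the Gaussian copula model, the agreement between the plug-in and weighted quantile regression estimators is not due to efficiency. With one covariate, their variance is less than three times the optimal one. With several, the loss is unbounded. Under (S), with $\sigma=n^{-a}$, their estimated median has asymptotically correct coverage only for $a<1/2$. Algorithm 1 achieves this for every $0<a<1$, and no estimator can do so uniformly in the margins for $a\ge1$.

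These results are asymptotic and pointwise in $\mathbf x$, and the sample splitting and logarithmic factors in Algorithm 1 were chosen for the proof. We have not treated other copula families, nor shown that the minimax bound is attained when $\sigma$ or $1/(n\sigma)$ tends to $0$ more slowly than every power of $n$.
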